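# Universality and ∃ℝ-completeness of the stochastic inverse singular value problem with algebraic data

Claude

*Autonomous unpublished manuscript*

**Summary**

This article studies which lists are the singular values of a row-stochastic matrix, and what the set of matrices realizing a list can look like. No entries are prescribed. The list is specified by the polynomial $\prod_i(\lambda-\sigma_i^2)$, whose coefficients are assumed rational. We prove that deciding realizability is complete for the existential theory of the reals. We also prove that every compact semialgebraic set occurs as a solution set, up to homeomorphism, multiplication by a cube, and finite repetition. Finally, we show that an unrealizable list can leave a doubly exponentially small residual.

**KEYWORDS**

existential theory of the reals, inverse singular value problem, stochastic matrix, universality

**MOS SUBJECT CLASSIFICATION**

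15A29; 15B51; 65F18; 68Q17; 14P10

## 1 | INTRODUCTION

In an inverse singular value problem (ISVP), the singular values are given and a matrix of a specified type is sought [1]. In the classical cases, solvability is decided by a short list of inequalities. Examples are the Weyl–Horn theorem for prescribed eigenvalues [2] and the Sing–Thompson theorem for a prescribed diagonal [3, 4]. Every list of nonnegative numbers is realized by a nonnegative matrix. It is realized by a doubly stochastic matrix exactly when its largest element is 1 [5].

A square matrix is *stochastic* if it is nonnegative and its rows sum to one. Ma and Bai [6] gave a Riemannian Newton method for the stochastic ISVP, under the hypothesis that the list is realizable. We study this hypothesis. We specify a list by $\chi(\lambda)=\prod_{i=1}^n(\lambda-\sigma_i^2)$ and write

$$\mathcal C(\chi):=\{C\in\mathbb R^{n\times n}\mid C\text{ is stochastic},\ \det(\lambda I-C^TC)=\chi(\lambda)\}.$$

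**StISVP-R.** *Given a monic polynomial $\chi$ with nonnegative real roots and with rational coefficients written in binary, decide whether $\mathcal C(\chi)\ne\emptyset$.*

Several related problems have been studied. In Reference 7, the nonnegative ISVP with prescribed diagonal was solved in order two and treated numerically in higher orders. In Reference 8, the real nonnegative inverse eigenvalue problem was shown to be NP-hard, and its membership in NP was left open. Universality theorems, which say that solution sets can be arbitrarily complicated, go back to Mnëv [9]. Shitov [10] proved one for nonnegative matrix factorization, where the input is a whole matrix.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations with integer coefficients. It contains NP. In this article, we prove a universality theorem for the sets $\mathcal C(\chi)$ and deduce that StISVP-R is $\exists\mathbb R$-complete. Thus, unless $\mathrm{NP}=\exists\mathbb R$, realizability has no certificates that can be checked in polynomial time. The difficulty is that the input consists of only $n$ numbers, and these must force an exact zero pattern on every solution. Our main step is a rigidity theorem that achieves this while leaving enough parameters free to encode any polynomial system.

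Some ingredients are known. Our splitting into even and odd parts is the one used for 2-lifts of graphs [11]. Our encoding by trees uses Parter's multiplicity argument [12] and the partial fraction construction of acyclic matrices [13]. That multiplicities on trees impose nonlinear constraints was shown in Reference 14. The idea of shrinking a system into a small neighborhood of one point appears in Reference 15.

We fix some notation. The vector of ones is $\mathbf e$, and $\mathrm{Diag}(\mathbf x)$ is the diagonal matrix built from $\mathbf x$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of the moduli of all entries. Adjacency in a tree is denoted by $\sim$.

Section 2 states the main theorem and constructs the lists. Section 3 proves the rigidity theorem, and Section 4 encodes polynomial systems by trees. Section 5 derives the consequences, and Section 6 contains concluding remarks. The facts needed from perturbation theory are proved in the Appendix.

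## 2 | MAIN THEOREM AND CONSTRUCTION

In this section, we state the main theorem, introduce an auxiliary ISVP on trees, and turn its data into a list of singular values.

### 2.1 | Reformulation

A *bounded quadratic system* consists of equations of degree at most two and nonstrict affine inequalities, all with rational coefficients. The inequalities must include an upper and a lower bound for each unknown.

**Theorem 1.** *There is a polynomial-time algorithm that, given a bounded quadratic system with solution set $\mathcal S$, computes a monic $\chi\in\mathbb Q[\lambda]$ with nonnegative real roots and the following property. For some $a\ge0$, the set $\mathcal C(\chi)$ is homeomorphic to a disjoint union of a finite, positive number of copies of $\mathcal S\times[0,1]^a$. On each copy, the projection to $\mathcal S$ is given by polynomials with rational coefficients in the matrix entries.*

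Let $T$ be a rooted tree on $\{1,\dots,m\}$, and let $\ell_v$ be the depth of $v$, the root having depth 0. Vertices of odd depth are called *donors* and denoted by $g$. Vertices of even depth are called *receivers* and denoted by $h$.

The letter $Z$ denotes a real matrix $(z_{gh})$, indexed by donors and receivers, with $z_{gh}=0$ unless $g\sim h$. Given edge bounds $b_e>0$ and a polynomial $Q(\tau)=\prod_{i=1}^r(\tau-\zeta_i)$ with positive roots, define

$$\mathcal Z(T,b,Q):=\{Z\mid |z_e|\le b_e\text{ for all edges }e,\ Z\text{ has the nonzero singular values }\sqrt{\zeta_1},\dots,\sqrt{\zeta_r}\}.$$

**Assumption 1.** The tree has $m\ge2$ vertices and depth at most 6. The bounds $b_e$ are rational and lie in $[1/P,P]$, where $P\ge m$ is an integer. Moreover, $Q\in\mathbb Q[\tau]$, $2r\le m$, and $\sum\zeta_i\le\sum b_e^2$.

### 2.2 | Construction of the list

Below, $c_0$ is a sufficiently large absolute integer constant.

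**Algorithm 1** (From a tree to a list of singular values)

*Step 0.* Put $R=P^{c_0}$ and $K=R^7$. Put $k_{\rm root}=K$ and

$$k_v=k_{{\rm parent}(v)}+(-1)^{\ell_v}\,v\,R^{6-\ell_v}.$$

Put $n=\sum_vk_v$, $\epsilon=2^{-n}$, and $y=\epsilon^2$.

*Step 1.* Divide $n$ rows into *groups* of sizes $k_1,\dots,k_m$. Let $C_0$ be the $n\times n$ zero-one matrix in which each row of group $v$ has its only 1 in column $v$. Call the other $n-m$ columns *light*. For each $v$, mark two rows $v1,v2$ in group $v$ and two light columns, also named $v1,v2$. All marked columns are distinct.

*Step 2.* Let $X^0$ have the entry 1 at the *main positions* $(vi,vi)$ and 0 elsewhere. Obtain $X(Z)$ from $X^0$ by placing, for each edge $e=gh$, the *edge block*

$$\frac\epsilon2\begin{pmatrix}b_e+z_e&b_e-z_e\\ b_e-z_e&b_e+z_e\end{pmatrix}$$

in rows $g1,g2$ and columns $h1,h2$. Define

$$C[X,t]:=C_0+t\big(X-\mathrm{Diag}(X\mathbf e)C_0\big),\qquad C(Z):=C[X(Z),y].$$

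*Step 3.* Output

$$\chi(\lambda)=\det\big(\lambda I-C(0)^TC(0)\big)\prod_{i=1}^r\Big(1-\frac{\epsilon^2y^2\zeta_i\lambda}{(\lambda-y^2)^2}\Big).\tag{1}$$

The matrix $C(Z)$ is stochastic exactly when $|z_e|\le b_e$ for all $e$.

Let $\iota$ exchange $v1$ and $v2$ for all $v$, in both rows and columns. Vectors and matrices fixed by $\iota$ are called *even*, and those negated by $\iota$ are called *odd*. Since $C(Z)$ is even, it splits into a block on even vectors and a block on odd vectors. The first block does not depend on $Z$. With donors listed first, the second is the $m\times m$ matrix

$$y\begin{pmatrix}I&\epsilon Z\\0&I\end{pmatrix}.\tag{2}$$

Each nonzero singular value $\sqrt\zeta$ of $Z$ contributes to (2) the two singular values

$$y\big(\sqrt{1+\epsilon^2\zeta/4}\pm\epsilon\sqrt\zeta/2\big).\tag{3}$$

Their squares are the roots of $(\lambda-y^2)^2-\epsilon^2y^2\zeta\lambda$. The other singular values of (2) equal $y$. Hence $\chi$ is a monic polynomial with nonnegative roots, and

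$$C(Z)\in\mathcal C(\chi)\iff Z\in\mathcal Z(T,b,Q).\tag{4}$$

The product in (1) can be expanded from the coefficients of $Q$. So $\chi$ has rational coefficients and is computed in time polynomial in $P$ and the bit size of $(T,b,Q)$.

The next theorem says that there are no other solutions. It is proved in Section 3.

**Theorem 2.** *Suppose Assumption 1 holds and $\chi$ is given by Algorithm 1. Then $\mathcal C(\chi)$ consists exactly of the row and column permutations of the matrices $C(Z)$ with $Z\in\mathcal Z(T,b,Q)$. It is homeomorphic to a disjoint union of a finite, positive number of copies of $\mathcal Z(T,b,Q)$.*

The idea is that the large singular values fix how much mass each group moves out of its own column. A receiver can reach its prescribed small singular value only with mass from donors, and the donors have exactly enough. This fixes the sum of each edge block but leaves $z_e$ free.

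## 3 | RIGIDITY ANALYSIS

In this section, we prove Theorem 2. We use two kinds of estimates:

- $A\lesssim B$ means $A\le P^{O(1)}B$, and $A\asymp B$ means $A\lesssim B\lesssim A$;
- $A=O^*(B)$ means $|A|\le n^{O(1)}B$.

All exponents are absolute and independent of $c_0$. Thus $R$ dominates every factor hidden by $\lesssim$, and $\epsilon^{-1/2}$ dominates every factor hidden by $O^*$.

Put $\kappa_v=1-2/k_v$, $s_v^0=\sqrt{\kappa_v}$, and $\gamma_{gh}=1/|\kappa_h-\kappa_g|$. We have $K/2\le k_v\le2K$. If distinct vertices $v,w$ have their last common ancestor at depth $\ell$, then $|k_v-k_w|\ge R^{5-\ell}/2$. On an edge, $k_h-k_g$ is positive and at most $mR^{5-\ell}$. Consequently, with $\ell$ taken for the pair $g,h$,

$$\gamma_{gh}\lesssim R^{9+\ell}\quad\text{always},\qquad \gamma_{gh}=\frac1{\kappa_h-\kappa_g}\asymp R^{9+\ell}\quad\text{if }g\sim h.\tag{5}$$

Let $\Pi$ be the orthogonal projection that subtracts from a vector its mean on each group. Let $\Omega$ be the coordinate projection onto the light columns, and put $\overline X=\Pi X\Omega$.

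Let $\phi_v$ and $\phi_v^-$ be the normalized sum and difference of the coordinate vectors of columns $v1,v2$. Put $u_v=\overline{X^0}\phi_v/s_v^0$ and $u_v^-=X^0\phi_v^-$. The unit vector $u_v$ equals $s_v^0/\sqrt2$ on rows $v1,v2$, equals $-\sqrt2/(k_vs_v^0)$ on the rest of group $v$, and vanishes elsewhere. We have the singular value decomposition

$$\overline{X^0}=\sum_v\big(s_v^0u_v\phi_v^T+u_v^-(\phi_v^-)^T\big).\tag{6}$$

For $0<t\le y$ and $C=C[X,t]$, let $\Lambda_v$ be the eigenvalue of $C^TC$ nearest to $k_v$. Let $\Omega(X,t)$ be the spectral projection for the other $n-m$ eigenvalues. Define:

- $\beta_v(X,t)=(k_v-\Lambda_v)/(2t)$ and $W(X,t)=C\,\Omega(X,t)/t$, for $\|X\|\le n/2$;
- $\Phi(X,t)$, the sum of the logarithms of the $2m$ largest singular values of $W$, for $\|X-X^0\|\le1/20$;
- $s_v(X,t)$, the singular value of $W$ nearest to $s_v^0$, for $\|X-X^0\|\le n^{-4}$.

The letter $f$ stands for any of $\beta_v,\Phi,s_v$. These functions depend only on $t$ and the singular values of $C$, so they are invariant under $\iota$. The following lemma is proved in the Appendix.

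**Lemma 1.** *The functions $f$ and $W$ extend smoothly to $t=0$, and their partial derivatives of order at most three are $O^*(1)$. The second derivatives of $\Phi(\cdot,0)$ have modulus $\lesssim1$. Moreover, $W(X,0)=\overline X$. If $X$ vanishes on the support of $C_0$, then $\beta_v(X,0)$ is the sum of the entries of $X$ in group $v$.*

Consider the list given by $\chi$, and the list of singular values of $C(Z)$ for any $Z$ with entries $O^*(1)$. By (2), (6), and Lemma 1, each of these lists consists of

- $m$ values $\sqrt{k_v}+O^*(y)$,
- $m$ values $y(s_v^0+O^*(\epsilon))$,
- $m$ values $y(1+O^*(\epsilon))$ whose product is $y^m$,

together with zeros. The first $2m$ values come from the even block, so they are the same in all these lists. Therefore, for $X$ in the domain of $f$,

$$C[X,y]\in\mathcal C(\chi)\ \Longrightarrow\ f(X,y)=f(X(Z),y).\tag{7}$$

### 3.1 | Global localization

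We first show that every solution is close to the intended ones.

**Lemma 2.** *Let $C\in\mathcal C(\chi)$. After permuting rows and columns, $C=C[X,y]$, where $X\ge0$ vanishes on the support of $C_0$ and $\|X-X^0\|_1\lesssim1/K$.*

*Proof.* By (1), $\|C\|_F^2\ge\|C(0)\|_F^2\ge n-5my$. The squared norm of a probability vector is at most its largest entry. Hence

$$\sum_i\big(1-\max_jC_{ij}\big)\le5my.$$

So $C$ is within $O^*(y)$ of a zero-one stochastic matrix. The squared singular values of that matrix are its column sums. As these are integers, the nonzero ones are $k_1,\dots,k_m$. After permutations, $C=C[X,y]$ with $X\ge0$ vanishing on the support of $C_0$ and $\|X\|_1\le5m$.

By (7) for $\beta_v$ and Lemma 1, the entries of $X$ in each group sum to $2+O^*(\epsilon)$, and

$$\|X\|_1=2m+2\epsilon\sum_eb_e+O^*(y).\tag{8}$$

Since $\overline X=W(X,y)+O^*(y)$, the prescribed list gives

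$$\|\overline X\|\le1+1/K,\qquad\|\overline X\|_F^2\ge2m-5m/K.$$

An entry $\xi$ of $X\Omega$ exceeds the corresponding entry of $\overline X$ by a group mean, which lies in $[0,6/K]$. Thus $0\le\xi\le1+7/K$, and

$$\|X-X\Omega\|_1+\sum_\xi\xi\Big(1+\frac7K-\xi\Big)\le\Big(1+\frac7K\Big)\|X\|_1-\|\overline X\|_F^2\lesssim\frac1K.$$

We also have $\min(\xi,|1-\xi|)\le2\xi(1+7/K-\xi)+14\xi/K$. Hence $X$ is at $\|\cdot\|_1$-distance $\lesssim1/K$ from a zero-one matrix supported in the light columns.

That matrix has two ones in each group. No two of its ones share a row or a column, since this would give $\|\overline X\|>4/3$. A permutation of the light columns and of the rows within groups therefore turns it into $X^0$. ∎

From now on, fix $X$ as in Lemma 2. Call the union of the main positions and the edge blocks the *pattern*. We use the following quantities:

- $\xi_{v1},\xi_{v2}$ are the main entries, and $a_v=\xi_{v1}+\xi_{v2}-2$;
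- $x_e$ is half the sum of the entries in the block of $e$, and $d_e=x_e-\epsilon b_e$;
- $\omega_v$ is the sum of the entries at $(v1,v2)$ and $(v2,v1)$;
- $\nu_v$ is the sum of all other entries of group $v$ outside the pattern;
- $\nu=\sum_v(\omega_v+\nu_v)$ and $\nu_{\rm rec}=\sum_h\nu_h$.

**Lemma 3.** *We have*

$$\Phi(X,0)-\Phi(X^0,0)\le\sum_{v,i}\log\xi_{vi}+\nu/2.\tag{9}$$

*Moreover, $x_e\lesssim\epsilon$, $\nu\lesssim\epsilon$, $|\xi_{vi}-1|\lesssim\sqrt\epsilon$, and $a_v=O^*(\epsilon)$.*

*Proof.* Let $X'$ be a matrix near $X^0$ that is supported on the pattern, and let $\widetilde X$ be its marked $2m\times2m$ submatrix. The Gram matrix of the marked columns of $\overline{X'}$ is $\widetilde X^T\widetilde\Pi\widetilde X$, where $\widetilde\Pi$ is the marked principal submatrix of $\Pi$. Since $\widetilde X$ is triangular,

$$\Phi(X',0)-\Phi(X^0,0)=\log\det\widetilde X=\sum_{v,i}\log X'_{vi,vi}.\tag{10}$$

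By (6), the gradient of $\Phi(\cdot,0)$ at $X^0$ is $\sum_v\big(u_v\phi_v^T/s_v^0+u_v^-(\phi_v^-)^T\big)$. It is nonpositive outside the main positions. Take for $X'$ the restriction of $X$ to the pattern. By Lemmas 1 and 2, on the segment from $X'$ to $X$ the gradient is at most $1/2$ outside the main positions. This proves (9).

By (7) with $Z=0$, (10), and Lemma 1, the left side of (9) is $O^*(y)$. Combining this with (8) gives

$$\sum_{v,i}(\xi_{vi}-1-\log\xi_{vi})+2\sum_ex_e+\frac\nu2\le2\epsilon\sum_eb_e+O^*(y)\lesssim\epsilon.$$

This yields the first three estimates. The last follows because each group sum is $2+O^*(\epsilon)$. ∎

### 3.2 | Local rigidity

Write $X=X^++X^-$ with $X^+$ even and $X^-$ odd. Define $Z$ by

$$2\epsilon z_{gh}=X_{g1,h1}+X_{g2,h2}-X_{g1,h2}-X_{g2,h1},$$

and put $X^*=X(Z)$. We do not yet claim that $X^*$ is nonnegative. By Lemma 3, both $X^+$ and $X^*$ are within $O^*(\epsilon)$ of $X^0$, and $\|X^-\|=O^*(\sqrt\epsilon)$. Set

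$$\Theta=\sum_v|a_v|+\sum_e|d_e|+\nu+\|X^-\|_F^2.$$

Then $\|X^+-X^*\|_1\le2\Theta$. Our aim is to show that $\Theta=0$. We abbreviate $f(\cdot,0)$ to $f(\cdot)$.

**Lemma 4.** *We have $f(X)-f(X^*)=O^*(\epsilon^2\Theta)$.*

*Proof.* The first and second derivatives of $F=f(\cdot,y)-f(\cdot,0)$ are $O^*(y)$. The function $\tau\mapsto F(X^++\tau X^-)$ is even, so $F(X)-F(X^+)=O^*(y\|X^-\|_F^2)$. Also $F(X^+)-F(X^*)=O^*(y\Theta)$. Now use (7) and $y=\epsilon^2$. ∎

The number $s_v(X)$ is a simple eigenvalue of

$$\mathcal H(X)=\begin{pmatrix}0&\overline X\\ \overline X^T&0\end{pmatrix},$$

which is linear in $X$. At $X^0$ its unit eigenvector is $\psi_v=(u_v,\phi_v)/\sqrt2$. Put $G_v=(s_v^0I-\mathcal H(X^0))^\dagger$, where $\dagger$ denotes the pseudoinverse. Define $p^v,q^v\in\mathbb R^m$ and $\rho_v$ by

$$p^v_w=(u_w^-)^TX\phi_v,\qquad q^v_w=u_v^TX\phi_w^-,\qquad\rho_v=\|p^v\|^2+\|q^v\|^2.$$

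The next lemma shows that, up to small errors, an odd part can only lower $s_v$.

**Lemma 5.** *For donors $g$ and receivers $h$,*

$$s_g(X)-s_g(X^+)\le-\rho_g+O^*(\epsilon\Theta),$$

$$s_h(X)-s_h(X^+)\le-\rho_h+2\nu^2+O^*(\epsilon\nu_h+\epsilon^{3/2}\Theta).$$

*Moreover, $\|X^-\|_F^2=O^*(\sum_v\rho_v+\nu^2)$.*

*Proof.* Apply formula (A1) of the Appendix to $\mathcal H(X^+)$ with the perturbation $\mathcal H(X^-)$. The relevant eigenvector $\psi$ of $\mathcal H(X^+)$ is even, so the first-order term vanishes. The eigenvector and the pseudoinverse differ from $\psi_v$ and $G_v$ by $O^*(\epsilon)$.

Let $r_v=\mathcal H(X^-)\psi_v$. This vector is odd, and its coordinates in the bases $u_w^-,\phi_w^-$ are $(p^v,q^v)/\sqrt2$. We have $\mathcal H(X^-)\psi=r_v+O^*(\epsilon\|X^-\|)$ and

$$\epsilon\|r_v\|\,\|X^-\|\le\sqrt\epsilon\,\|r_v\|^2+\epsilon^{3/2}\|X^-\|^2.$$

Therefore

$$s_v(X)-s_v(X^+)=r_v^TG_vr_v+O^*(\sqrt\epsilon\,\rho_v+\epsilon^{3/2}\Theta).$$

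By (6) and $7/8\le s_v^0<1$,

$$r_v^TG_vr_v=\frac{\|p^v+q^v\|^2}{4(s_v^0-1)}+\frac{\|p^v-q^v\|^2}{4(s_v^0+1)}\le-\frac74\rho_v-\frac92\sum_wp^v_wq^v_w.$$

It remains to bound the products from below. For $w=v$, the main entries cancel in $p^v_v-q^v_v/s_v^0$, so this difference has modulus at most $\nu$. Hence $p^v_vq^v_v\ge-\nu^2/4$. For $w\ne v$, both factors are $O^*(\epsilon)$. In addition, $|p^v_w|\le\nu$ if $v$ is a donor, and $|q^v_w|\le\nu_v$ if $v$ is a receiver, because the entries involved lie outside the pattern. This proves the two inequalities.

Finally, $p^v_w$ and $q^w_v$ determine the block of $X^-$ in rows $w1,w2$ and columns $v1,v2$ linearly, up to an error $O^*(\nu)$. All entries of $X^-$ outside such blocks have modulus at most $\nu$. This proves the last claim. ∎

For each edge put

$$c_{gh}=\tfrac12s_h^0\kappa_g\gamma_{gh}\,(x_{gh}/\epsilon+b_{gh}).$$

By Lemma 3 and Assumption 1, $c_{gh}\asymp\gamma_{gh}$. Define

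$$D_g=\sum_{h\sim g}d_{gh},\qquad D_h=-\sum_{g\sim h}c_{gh}d_{gh}.$$

**Lemma 6.** *For all donors $g$ and receivers $h$,*

$$\sum_gD_g+\nu/4\le O^*(\epsilon^2\Theta),\tag{11}$$

$$D_g+\nu_g/2+\rho_g\le O^*(\epsilon\Theta),\tag{12}$$

$$D_h+\frac{\nu_h/3+\rho_h}\epsilon\le P^{O(1)}\Big(\nu+\sum_{g\not\sim h}\gamma_{gh}\nu_g\Big)+O^*(\nu_{\rm rec}+\sqrt\epsilon\,\Theta).\tag{13}$$

*Proof.* Lemma 4 for $\beta_v$ gives

$$a_g+\omega_g=-\nu_g-2D_g+O^*(\epsilon^2\Theta),\qquad a_h+\omega_h=-\nu_h+O^*(\epsilon^2\Theta).\tag{14}$$

By (10), $\Phi(X^*)=\Phi(X^0)$. Hence (9), Lemma 4, and $\log\xi\le\xi-1$ give $\sum_va_v+\nu/2\ge-O^*(\epsilon^2\Theta)$. Inserting (14) proves (11).

Next expand $s_v$ to second order about $X^0$. On the segment from $X^*$ to $X^+$, the remainder has gradient $O^*(\epsilon^2)$. It therefore contributes $O^*(\epsilon^2\Theta)$ to $s_v(X^+)-s_v(X^*)$. Since $u_v$ is nonpositive on unmarked rows, the linear term contributes

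$$u_v^T(X^+-X^*)\phi_v\le\tfrac12s_v^0(a_v+\omega_v).\tag{15}$$

The quadratic term contributes $O^*(\epsilon\Theta)$. For a donor, these facts together with (14) and Lemmas 4 and 5 give (12).

For a receiver we need the quadratic term itself. Put $\Delta_{wv}=u_w^TX^+\phi_v$. By (6) and (A1), its value at $X^+$ is

$$\sum_{w\ne h}\frac{s_h^0(\Delta_{wh}^2+\Delta_{hw}^2)+2s_w^0\Delta_{wh}\Delta_{hw}}{2(\kappa_h-\kappa_w)}+\frac{\|r'\|^2}{s_h^0},\tag{16}$$

where $r'$ is the component of $\mathcal H(X^+-X^0)\psi_h$ in the kernel of $\mathcal H(X^0)$. We estimate the terms as follows.

- Entries in the pattern contribute nothing to $r'$, so $\|r'\|\le\nu$.
- We have $|\Delta_{hw}|\le\nu_h$ for all $w\ne h$, and $|\Delta_{wh}|\le\nu_w$ if also $w\not\sim h$. So the terms containing $\Delta_{hw}$, and those in which $w$ is a receiver, total $O^*(\epsilon\nu_{\rm rec})$.
- For a donor $g\not\sim h$, the remaining term is at most $\gamma_{gh}\nu_g^2$.
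- For $g\sim h$, we have $\Delta_{gh}=s_g^0(x_{gh}-x')$, where $x'\in[0,\nu_g/(k_g-2)]$ comes from unmarked rows. Since $\gamma_{gh}\le2K^2$, the remaining term is at most $\frac12s_h^0\kappa_g\gamma_{gh}x_{gh}^2+9\nu^2$.

At $X^*$ the quadratic term equals $\frac12s_h^0\sum_{g\sim h}\kappa_g\gamma_{gh}\epsilon^2b_{gh}^2$. Subtracting, and using (14), (15), and Lemma 5, we obtain

$$s_h(X)-s_h(X^*)\le-\epsilon D_h-\frac{\nu_h}3-\rho_h+\sum_{g\not\sim h}\gamma_{gh}\nu_g^2+P^{O(1)}\nu^2+O^*(\epsilon\nu_{\rm rec}+\epsilon^{3/2}\Theta).$$

The left side is $O^*(\epsilon^2\Theta)$ by Lemma 4. Dividing by $\epsilon$ and using $\nu\lesssim\epsilon$ gives (13). ∎

*Proof of Theorem 2.* As $T$ is a tree, there are positive numbers $\mu_v$ with $\mu_{\rm root}=1$ and $\mu_g=c_{gh}\mu_h$ on every edge. They satisfy

$$\sum_v\mu_vD_v=0.\tag{17}$$

By (5) and the bound on the depth,

$$\mu_h\asymp R^{-\ell_h/2},\qquad\mu_g\asymp R^{9+(\ell_g-1)/2}.$$

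In particular, $\mu_h\lesssim1$, $\mu_g\ge2R$, and $\mu_v^{\pm1}=O^*(1)$. If $g\not\sim h$, their distance in $T$ is at least 3, so (5) gives

$$\mu_h\gamma_{gh}/\mu_g\lesssim R^{(1-\mathrm{dist}(g,h))/2}\le1/R.$$

Add (11), (12), and (13) with the weights $R$, $\mu_g-R$, and $\mu_h$, respectively. By (17), the terms $D_v$ cancel, and

$$\frac{R\nu}4+\sum_g\frac{\mu_g}2\Big(\frac{\nu_g}2+\rho_g\Big)+\sum_h\frac{\mu_h}\epsilon\Big(\frac{\nu_h}3+\rho_h\Big)\le P^{O(1)}\Big(\nu+\frac1R\sum_g\mu_g\nu_g\Big)+O^*(\nu_{\rm rec}+\sqrt\epsilon\,\Theta).$$

Every term on the right except $O^*(\sqrt\epsilon\,\Theta)$ is absorbed by half of the left side. Hence $\nu$ and all $\rho_v$ are $O^*(\sqrt\epsilon\,\Theta)$. By Lemma 5, so is $\|X^-\|_F^2$.

Now (12) and (13) bound each $D_v$ from above by $O^*(\sqrt\epsilon\,\Theta)$, and (17) then gives the same bound for $|D_v|$. The sum of $\mu_vD_v$ over the subtree below an edge $gh$ equals $\pm\mu_gd_{gh}$. So $d_{gh}=O^*(\sqrt\epsilon\,\Theta)$, and by (14) the same holds for $a_v$.

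Altogether $\Theta=O^*(\sqrt\epsilon\,\Theta)$, which forces $\Theta=0$. Thus $C=C(Z)$, and (4) proves the first assertion.

Every solution therefore has $n$ entries above $1/2$ and $2m$ entries equal to $y$, and all its other entries are below $y/2$. The positions of the first two kinds of entries are locally constant on $\mathcal C(\chi)$. Solutions that share these positions are brought into the form of Lemma 2 by one common pair of permutations. They therefore form one copy of $\mathcal Z(T,b,Q)$. ∎

## 4 | UNIVERSALITY

In this section, we encode a bounded quadratic system of bit size $L$ by a tree and complete the proof of Theorem 1. Symbols introduced here are local to this section.

**Theorem 3.** *From a bounded quadratic system with solution set $\mathcal S$, one can compute in polynomial time data $(T,b,Q)$ that satisfy Assumption 1 with $P=L^{O(1)}$, such that $\mathcal Z(T,b,Q)$ is homeomorphic to $\mathcal S\times[0,1]^a\times\{\pm1\}^{m-1}$ for some $a$. The projection to $\mathcal S$ is given by polynomials with rational coefficients in the entries of $Z$.*

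### 4.1 | A normal form

Homogenize the system with a new unknown $x_0$ and add the equation $x_0=\delta$, where $\delta>0$ will be small. The solutions become $(\delta,\delta x)$ with $x\in\mathcal S$.

Each quadratic form is a rational combination of squares of forms $x_i\pm x_k$. List these forms as $l_1,\dots,l_J$. For each $j$, introduce an unknown $t$ and three auxiliary unknowns, with the equations

$$\eta_{3j-2}=l_j,\qquad\eta_{3j-1}=-l_j,\qquad\eta_{3j}=-t,$$

$$\frac1{1+\eta_{3j-2}}+\frac1{1+\eta_{3j-1}}=\frac2{1+\eta_{3j}}.\tag{18}$$

Equation (18) forces $t=l_j^2$, and it holds for this $t$ whenever $|l_j|<1$. Replacing the squares by the new unknowns makes the original equations linear. For each inequality $l\le0$, introduce an unknown equal to $l$.

Name all unknowns other than the $\eta_p$ as $t_1,\dots,t_{N-1}$. Add one more unknown $t_N$ and the equation $\sum_it_i=0$. Then $N\ge3$. Number the linear equations $1,\dots,M$ so that equation $p\le3J$ contains $\eta_p$ and equation $M$ is $x_0=\delta$. Put

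$$c_{3j-2}=\frac3{3j-2},\qquad c_{3j-1}=\frac4{3j-1},\qquad c_{3j}=\frac1{6j}.$$

Multiply equation $p\le3J$ by $c_p$, and scale the other homogeneous equations if necessary, so that all coefficients lie in $[-6,6]$. Then add $7\sum_it_i$ to every equation except $\sum_it_i=0$ itself. The system now consists of (18) and

$$\sum_iG_{pi}t_i+c_p\eta_p=\begin{cases}0,&p<M,\\ \delta,&p=M,\end{cases}\qquad t_i\le0\quad(i\in\mathcal I).\tag{19}$$

Here $\mathcal I$ indexes the inequalities, and $c_p\eta_p$ is omitted for $p>3J$. The rational numbers $G_{pi}\in[1,13]$ do not depend on $\delta$.

For $\delta\le2^{-L^{O(1)}}$, the solutions of (18) and (19) correspond homeomorphically to the points of $\mathcal S$. All their coordinates have modulus at most $2^{L^{O(1)}}\delta$.

### 4.2 | Encoding by a tree

Give the edges of a tree positive *weights* $w_e$, and let $A$ be its symmetric adjacency matrix with entries $\sqrt{w_e}$. Call the squares of the positive eigenvalues of $A$ the *levels* of the tree. If $w_e=z_e^2$, these are the nonzero squared singular values of $Z$, because signs on a tree can be removed by changing signs of rows and columns.

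A *branch* at a vertex $v$ is a component $B$ of the tree with $v$ deleted. If its vertex $u$ is joined to $v$ by an edge of weight $w$, the *top weight*, put

$$F_B(\tau)=w\,[(\tau I-A_B^2)^{-1}]_{uu}.$$

All poles of $F_B$ are simple and have positive residues. Taking Schur complements gives

$$\det(\lambda I-A)=\lambda\Big(1-\sum_BF_B(\lambda^2)\Big)\prod_B\det(\lambda I-A_B),\qquad F_B=\frac w{\tau\,(1-\sum_{B'}F_{B'})},\tag{20}$$

where $B'$ runs over the branches of $B$ at $u$.

A leaf has $F_B=w/\tau$. A branch with two vertices, top weight $r$, and last weight $\zeta$ has $F_B=r/(\tau-\zeta)$. We call it an *arm of value* $\zeta$. By (20), three arms of the same value $\zeta$ at one vertex can be merged by adding their top weights. This removes the level $\zeta$ twice and changes no other level.

The next lemma is a form of Parter's argument [12].

**Lemma 7.** *Let $\zeta$ be a level of multiplicity $k\ge2$. Suppose that, whenever $\zeta$ is a level of a branch $B$ at $v$, it is a simple level of $B$ and a pole of $F_B$. Then exactly $k+1$ branches at $v$ have the level $\zeta$.*

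*Proof.* By interlacing, at least one branch has the level $\zeta$. Then $\sum_BF_B$ has a simple pole at $\zeta$, and the claim follows from (20). ∎

Equation (18) is encoded by a path.

**Lemma 8.** *Let $\eta_{3j-2},\eta_{3j-1},\eta_{3j}>-1$. A path with six vertices, attached at one end, has unique positive weights for which*

$$F_B(\tau)=\sum_{p=3j-2}^{3j}\frac{c_p(1+\eta_p)}{\tau-p}.\tag{21}$$

*Its last weight equals $3j-\frac12$ if and only if (18) holds.*

*Proof.* By (20), the top weight $w$ must be the sum of the residues, and the function of the next branch must be $1-w/(\tau F_B)$. Its positive poles are the zeros of $F_B$, and it has a pole at 0 exactly when $F_B$ does not. It vanishes at infinity and has positive residues. Five such steps lead to a leaf. This proves existence and uniqueness.

Let $\psi_p$ be the unit eigenvector of the path for $\sqrt p$. The residue at $p$ is $2w\psi_p(1)^2$. The corner entry of the resolvent shows that

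$$\psi_p(1)\,\psi_p(6)\,\sqrt p\,\prod_{p'\ne p}(p-p')$$

does not depend on $p$. The last weight is $(A_B^2)_{66}=2\sum_pp\,\psi_p(6)^2$, and $2\sum_p\psi_p(6)^2=1$. So the last weight equals $\zeta$ exactly when

$$\sum_p\frac{p-\zeta}{p\,c_p(1+\eta_p)\prod_{p'\ne p}(p-p')^2}=0.$$

For $\zeta=3j-\frac12$, the coefficients of $1/(1+\eta_p)$ are $-\frac18,-\frac18,\frac14$. ∎

*Proof of Theorem 3.* We first construct a tree with base weights $w_e^0$, then choose the data, and finally identify all solutions.

*Step 1. The tree.* For each $i\le N$, take $\theta_i\ge1$ and put

$$F_i(\tau)=\frac{\theta_i}\tau+\sum_{p=1}^M\frac{G_{pi}}{\tau-p},\qquad w_i^0=\theta_i+\sum_pG_{pi}.$$

The function $F_i$ has one zero $\zeta_{ip}$ in each interval $(p-1,p)$, and

$$\frac{w_i^0}{\tau F_i(\tau)}=1-\sum_p\frac{r_{ip}}{\tau-\zeta_{ip}},\qquad r_{ip}=-\frac{w_i^0}{\zeta_{ip}F_i'(\zeta_{ip})}>0.$$

By (20), $F_i$ is the function of a *star* with top weight $w_i^0$, whose center carries $M$ arms with top weights $r_{ip}$ and values $\zeta_{ip}$. Its levels are $1,\dots,M$.

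Form a tree $T'$ by attaching the following branches to a root:

- a leaf of weight $\theta_0$;
- the $N$ stars;
- for each $j\le J$, the path of Lemma 8 with $\eta=0$.

The last two vertices of path $j$ form an arm of value $3j-\frac12$. Obtain $T$ from $T'$ by replacing each arm with three arms of the same value, each with a third of the top weight. The depth of $T$ is at most 6.

*Step 2. The parameters.* Choose $\theta_1,\dots,\theta_N$ successively so that each $w_i^0$ is the square of an integer and all arm values of $T'$ are distinct. Each earlier arm value, including those of the paths, excludes at most one $\theta_i$.

Then choose a positive integer $\theta_0$ with the following property:

(∗) If a triple of arms of base value $\zeta$ is attached at $v$, then no other branch of $T$ at $v$ has the level $\zeta$.

Only the branch containing the root needs attention. It consists of the root, the leaf, the other stars and paths, and possibly a remnant path with three vertices. The other stars and paths do not have the level $\zeta$. If the remnant has it, then (20) shows that the whole branch does not. Otherwise, by (20), the whole branch has the level $\zeta$ for at most one $\theta_0$.

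All these choices are found among polynomially many candidates by computing greatest common divisors of rational polynomials.

All base weights lie between $L^{-O(1)}$ and $L^{O(1)}$. For the stars, the equation $F_i(\zeta_{ip})=0$ keeps $\zeta_{ip}$ at distance at least $1/(2w_i^0)$ from the poles, so $1\le|F_i'(\zeta_{ip})|\le L^{O(1)}$. For the paths, the weights are positive rationals obtained from $j$ by a bounded number of arithmetic operations.

*Step 3. The data.* The arm values and the levels in (∗) are roots of rational polynomials of polynomial bit size. By root separation [16, chapter 10] and Weyl's inequality, we can choose $\varrho=2^{-L^{O(1)}}$ so that every weighting with $|w_e-w_e^0|\le2m\varrho$ has three properties. It is positive, it satisfies (∗), and whenever the arms of path $j$ can be merged, the levels of the merged path are within $1/2$ of $3j-2,3j-1,3j$.

Put $b_e=\sqrt{w_i^0}$ on the top edge of star $i$ for $i\in\mathcal I$. On all other edges, choose rational $b_e>0$ with

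$$w_e^0+\varrho\le b_e^2\le w_e^0+2\varrho.$$

Take a rational $\delta=2^{-L^{O(1)}}\varrho$, small enough for Step 5. Let $N_p=N+1$ for $p\le3J$ and $N_p=N$ otherwise. With $F_B^0$ denoting the base functions of the branches of $T'$ at the root, define

$$\Psi(\tau)=1-\sum_BF_B^0(\tau)-\frac\delta{\tau-M},\qquad Q(\tau)=\tau\,\Psi(\tau)\prod_{p=1}^M(\tau-p)^{N_p}\prod_{\zeta}(\tau-\zeta)^2,$$

where $\zeta$ runs over the arm values of $T'$.

Then $Q$ is a monic rational polynomial with positive roots. For $\delta=0$, equation (20) shows that the base weighting of $T$ has characteristic polynomial $\lambda^NQ(\lambda^2)$. Hence $m=N+2\deg Q$, and for general $\delta$ the roots of $Q$ sum to $\sum_ew_e^0+\delta$. So Assumption 1 holds with $P=L^{O(1)}$.

*Step 4. Every $Z\in\mathcal Z(T,b,Q)$ gives a solution.* Put $w_e=z_e^2$. We have $w_e\le w_e^0+2\varrho$ and $\sum w_e=\sum w_e^0+\delta$. Thus $|w_e-w_e^0|\le2m\varrho$.

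Each base arm value $\zeta$ is a level of multiplicity at least two. By (∗) and Lemma 7, all three arms of its triple have the value $\zeta$ exactly. Merge all triples. In the resulting weighting of $T'$, each $p\le M$ is a level of multiplicity $N_p-1\ge2$.

The levels of the stars and paths are simple and are poles of their functions. For stars, this follows from (20), because their arm values are distinct. For paths, it holds because an eigenvector cannot vanish at an end. At most $N_p$ branches at the root can have the level $p$, so by Lemma 7 all of these do.

Thus the function of star $i$ has the same zeros and poles as $F_i$. It equals $(1+t_i)F_i$, where $(1+t_i)w_i^0$ is its top weight. The bounds $b_e$ give $t_i\le0$ for $i\in\mathcal I$. The function of path $j$ has the form (21), and (18) holds by Lemma 8.

Finally, (20) gives $1-\sum_BF_B=\Psi$. Comparing residues at $1,\dots,M$ gives the equations in (19). The residue at 0 shows that the leaf has weight $\theta_0-\sum_i\theta_it_i$. So $(t,\eta)$ solves the system and determines all weights of $T'$.

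*Step 5. Every solution occurs.* Given a solution $(t,\eta)$, define the weights of $T'$ by the formulas of Step 4 and Lemma 8. The arm values are unchanged, and $1-\sum_BF_B=\Psi$. The weights depend continuously on $(t,\eta)$ and differ from the base weights by at most $2^{L^{O(1)}}\delta<\varrho$. The bounds on the top edges of stars $i\in\mathcal I$ hold because $t_i\le0$.

It remains to split the top weight $r$ of each arm as $r_1+r_2+r_3$ with $r_k\le b_k^2$, where $b_1,b_2,b_3$ are the bounds on the three top edges. Since

$$0<b_1^2+b_2^2+b_3^2-r\le7\varrho,$$

the possible splittings form a nondegenerate triangle of positive triples. Its barycentric coordinates are proportional to $b_k^2-r_k$. Every choice of splittings and of signs of the $z_e$ gives an element of $\mathcal Z(T,b,Q)$.

By Step 4, this defines a continuous bijection from the compact set $\mathcal S\times(\text{a product of triangles})\times\{\pm1\}^{m-1}$ onto $\mathcal Z(T,b,Q)$. It is therefore a homeomorphism. Each coordinate of the point of $\mathcal S$ has the form $t_i/\delta=(z_e^2/w_i^0-1)/\delta$, where $e$ is the top edge of star $i$. ∎

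*Proof of Theorem 1.* Apply Theorem 3, Algorithm 1, and Theorem 2 in turn. The running time is polynomial because $P=L^{O(1)}$. Each $z_e$ is a rational linear combination of the entries of $C(Z)$. ∎

## 5 | CONSEQUENCES

In this section, we apply Theorem 1 to the complexity of realizability, the shape of the solution sets, and the size of residuals.

**Corollary 1.** *StISVP-R is $\exists\mathbb R$-complete.*

*Proof.* The coefficients of $\det(\lambda I-C^TC)$ are obtained from the entries of $C$ and rational constants by polynomially many additions and multiplications. Introducing an unknown for each intermediate result proves membership in $\exists\mathbb R$.

By [17, theorem 7], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$, and $x_ix_j=1$ has a solution with all unknowns in $[1/2,2]$. Such a system is a bounded quadratic system, so Theorem 1 gives hardness. ∎

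**Corollary 2.** *(a) For every compact semialgebraic set $\mathcal S$, some $\mathcal C(\chi)$ with $\chi\in\mathbb Q[\lambda]$ is homeomorphic to a disjoint union of a finite, positive number of copies of $\mathcal S\times[0,1]^a$, for some $a$.*

*(b) For every real algebraic number $\alpha$, there is a $\chi\in\mathbb Q[\lambda]$ with $\mathcal C(\chi)\ne\emptyset$ such that the entries of every $C\in\mathcal C(\chi)$ generate a field containing $\alpha$.*

*Proof.* For (a), triangulate $\mathcal S$ [16, chapter 5] and take the barycentric subdivision. With one unknown for each vertex, this complex is the solution set of $0\le x_i\le1$, $\sum x_i=1$, and $x_ix_j=0$ for distinct nonadjacent $i,j$.

For (b), use unknowns for the powers of $\alpha$, linked by $x_{i+1}=x_1x_i$. Add the minimal polynomial as a linear equation, an isolating interval for $x_1$, and bounds for the other unknowns. In both cases apply Theorem 1. ∎

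The method of Reference 6 stops when the residual $\|C-U\Sigma V^T\|_F$ is small. Here $C$ is stochastic, $U$ and $V$ are orthogonal, and $\Sigma=\mathrm{Diag}(\sigma_1,\dots,\sigma_n)$. No tolerance with polynomially many digits turns this into a test of realizability.

**Corollary 3.** *For every $k\ge1$, there is an unrealizable list, given by a $\chi\in\mathbb Q[\lambda]$ of degree and bit size polynomial in $k$, whose smallest residual lies in $(0,2^{-2^k}]$.*

*Proof.* Use the system

$$x_1=\tfrac12,\qquad x_{i+1}=x_i^2\quad(i\le k+1),\qquad x_{k+2}=0,\qquad|x_i|\le1.$$

It has no solution, so the smallest residual is positive by compactness.

The point $x_i=2^{-2^{i-1}}$ violates only the equation $x_{k+2}=0$. Apply Step 5 of the proof of Theorem 3 to this point. We obtain $Z$ with $|z_e|\le b_e$ for which $1-\sum_BF_B$ differs from $\Psi$ in one residue, by at most $2^{-2^{k+1}}$.

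For positive $R_p$, the zeros of $1-\sum_pR_p/(\tau-p)$ increase with each $R_p$, and their sum is $\sum_p(p+R_p)$. So the levels differ from the roots of $Q$ by at most $2^{-2^{k+1}}$ in total. Their square roots then differ by at most $2^{-2^k}$ in the Euclidean norm. By (3), the singular values of the stochastic matrix $C(Z)$ are within the same distance of the prescribed list. Take $U$ and $V$ from a singular value decomposition of $C(Z)$. ∎

## 6 | CONCLUDING REMARKS

We have shown that the stochastic ISVP with algebraic data, and with no prescribed entries, is as hard as solving arbitrary polynomial systems over the reals. Its solution sets reproduce every compact semialgebraic set, up to a cube factor and finite repetition.

These are worst-case results, and they do not conflict with the fast convergence observed in Reference 6 on random data. Our lists contain many zeros, and their length is a polynomial of high degree in the size of the system. Their squares are roots of a rational polynomial, but the singular values need not be rational. We have not determined whether $\exists\mathbb R$-hardness persists for rational lists or for lists of distinct positive numbers.

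## APPENDIX

In this appendix, we record a standard perturbation formula [18, chapter II] with the error term that we need, and then prove Lemma 1.

Let $H$ be real symmetric. Let $s$ be a simple eigenvalue with unit eigenvector $\psi$, at distance at least $n^{-O(1)}$ from the other eigenvalues, and put $G=(sI-H)^\dagger$. If $E$ is symmetric and $\|E\|=O^*(\sqrt\epsilon)$, then the eigenvalue of $H+E$ near $s$ is

$$s'=s+\psi^TE\psi+(E\psi)^TG(E\psi)+O^*(\|E\|\,\|E\psi\|^2),\tag{A1}$$

and $\psi$ and $G$ change by $O^*(\|E\|)$.

Indeed, let $H'$ and $E'$ be the compressions to $\psi^\perp$, and let $r$ be the component of $E\psi$ in $\psi^\perp$. The Schur complement gives

$$s'=s+\psi^TE\psi+r^T(s'I-H'-E')^{-1}r.$$

Since $|s'-s|\le\|E\|$, the inverse differs from $(sI-H')^{-1}$ by $O^*(\|E\|)$. This gives (A1). The claims about $\psi$ and $G$ follow from the contour integrals for the spectral projection and the reduced resolvent.

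*Proof of Lemma 1.* Allow complex $X$ and $t$ with $\|X\|\le n$ and $|t|\le n^{-4}$. Then $\|C^TC-C_0^TC_0\|<1/4$. The matrix $C_0^TC_0$ is diagonal, and its nonzero eigenvalues are the distinct integers $k_v$. Contour integrals over circles of radius $1/2$ show that $\Lambda_v$ and $\Omega(X,t)$ are holomorphic and $O^*(1)$.

Both $k_v-\Lambda_v$ and $C\,\Omega(X,t)$ vanish at $t=0$. So $\beta_v$ and $W$ are holomorphic, and they are $O^*(1)$ by the maximum principle. The formula for $\beta_v(X,0)$ is the first-order perturbation of the simple eigenvalue $k_v$.

Let $\Pi(X,t)$ be the spectral projection of $CC^T$ for its eigenvalues near zero. Then $\Pi(X,0)=\Pi$ and $C\,\Omega(X,t)=\Pi(X,t)\,C\,\Omega(X,t)$. Differentiating at $t=0$, and using $\Pi C_0=0$ and $C_0\Omega=0$, gives $W(X,0)=\Pi X\Omega$. By the Schwarz lemma, $\|W(X,t)-\overline X\|\le n^{-4}$ when $|t|\le n^{-c_1}$, for an absolute constant $c_1$. Restrict $t$ to this disc.

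Put $B_0=\overline{X^0}^{\,T}\overline{X^0}$. By (6), this symmetric matrix has $2m$ eigenvalues in $[7/8,1]$, and its other eigenvalues are zero. If $\|X-X^0\|\le1/10$, then $\|W^TW-B_0\|<1/4$. So exactly $2m$ eigenvalues of $W^TW$ lie inside the circle $|\lambda-1|=1/2$, and none lies on it. Half the sum of their logarithms is a holomorphic extension of $\Phi$, with modulus at most $m$.

Each $\kappa_v$ is at distance at least $2n^{-2}$ from the other eigenvalues of $B_0$. Hence $s_v$ is holomorphic and bounded for $\|X-X^0\|\le2n^{-4}$.

Cauchy's estimates on the domains of half these radii give the bounds $O^*(1)$ on the derivatives. For $\Phi(\cdot,0)$, the radius is an absolute constant and the modulus is at most $m$, so the second derivatives have modulus $\lesssim1$. ∎
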